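# From Scores to Forests: Polynomial-Time Extraction of Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembling has been proposed as a protection against the theft of tree models through prediction APIs. The best known functionally equivalent attack on arbitrary tree ensembles can require a number of counterfactual queries exponential in the number of features. We give an attack that runs in polynomial time and uses only the model's scores. It handles any number of trees, of any depth and with adversarially chosen splits, provided that each leaf value carries a little randomness. With exact scores, logarithmically many random low-order bits per leaf suffice for an exact copy. With slightly perturbed leaves and scores correct to polylogarithmically many digits, the copy is accurate at every input. We also prove that neither ingredient can be dropped. Without scores, or without randomness in the leaves, extraction takes exponentially many queries, even with globally optimal counterfactuals in boxes of the attacker's choice.

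## 1 Introduction

Gradient-boosted trees and random forests are standard models for tabular data, and their owners often expose them only through an API. A *functionally equivalent* extraction attack (Jagielski et al., 2020) uses this API to build a model that agrees with the target on every input.

Tramèr et al. (2016) gave an efficient attack on a single tree whose outputs identify its leaves. They suggested that ensembles might resist extraction, and they considered rounding of scores as another countermeasure. Khouna, Ferry and Vidal (2025) obtained functional equivalence for ensembles from counterfactual explanations. Their Tree Reconstruction Attack (TRA) rebuilds the ensemble as one tree. If feature $j$ has $s_j$ thresholds, TRA makes $\Theta(\prod_j(s_j+1))$ queries in the worst case, and they show that other divide-and-conquer attacks do no better. This leaves open whether an ensemble can be stolen at a cost polynomial in its own size.

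Our contributions are as follows.

- We introduce the **Forest Reconstruction Attack (FRA)**. It extracts an additive tree ensemble from score queries in polynomial time, for every choice of splits and slightly random leaf values (Theorem 3.3).
- We show that FRA tolerates small adversarial errors in the scores. It still recovers all thresholds, a polynomial-size list containing every leaf region, and a uniformly accurate surrogate (Corollary 3.4).
- We prove that no attack can do the same with the label-and-counterfactual interface of TRA, and that the assumption on leaf values cannot be removed (Section 4).

## 2 Hidden Leaves, Model Extraction and Smoothed Analysis

**Cells and leaves.** A forest with $n$ nodes can cut the input space into exponentially many cells, so an efficient attack must recover leaves rather than cells. However, a score mixes one leaf from each tree, different trees may share thresholds, and a deep leaf can have exponentially small volume.

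**Hidden leaves.** A tree with $2m+1$ nodes can equal $1$ at one point of $\{0,1\}^m$ and $0$ elsewhere. Finding that point takes exponentially many score queries. This example relies on all other leaves having the same value.

**Smoothed analysis.** Following Spielman and Teng (2004), we let an adversary choose the model and then perturb it slightly. We perturb only the leaf values. The number of trees, their shapes, their features and their thresholds remain worst-case.

## 3 Method

### 3.1 Problem Statement

The input space is $\mathcal X=\{0,\dots,N-1\}^m$ with $N=2^b$. This covers ordered $b$-bit features, such as floating-point numbers. An internal node tests whether $x_j<\theta$, and we call $(j,\theta)$ a *split level*.

A *box* is a product of nonempty intervals. The inputs reaching a node $u$ form a box $B_u$; unreachable nodes are assumed deleted. The *score* of the ensemble is

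$$F(x)=\sum_{\ell}v_\ell\,\mathbf 1_{B_\ell}(x),\qquad |v_\ell|\le 1,$$

where $\ell$ ranges over the leaves of all trees. Its *label* is $f=\mathbf 1[F>0]$. The attacker knows an upper bound $n\ge2$ on the total number of nodes.

**Definition 3.1.** A *$\delta$-score oracle* answers any query $x\in\mathcal X$ with a rational number within $\delta$ of $F(x)$. The errors may be adversarial.

An explanation API with an adjustable target also provides such an oracle. The nearest point to $x$ with score at least $\tau$ is $x$ itself exactly when $F(x)\ge\tau$. Bisection on $\tau$ therefore gives a $\delta$-score in $O(\log(n/\delta))$ calls.

**Definition 3.2.** Random leaf values are *$(\rho,p)$-spread* if, conditionally on all other leaf values, each $v_\ell$ lies in any given closed interval of length $\rho$ with probability at most $p$.

Independence is not required. We take $\rho,p\le1$ to be powers of $1/2$, known to the attacker, and write $\Lambda=nmb\log_2(2/\rho)$.

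**Theorem 3.3.** *There is an absolute constant $c$ with the following property. Fix arbitrary trees with $(\rho,p)$-spread leaf values, and suppose that*

$$0\le\delta\le p\rho^2\,(nm)^{-c\log(nm)}.$$

*Given a $\delta$-score oracle, FRA runs in time polynomial in $n,m,b,\log(1/\rho),\log(1/p)$ and the length of the answers. With probability at least $1-p\Lambda^c$ over the leaf values and its own coins, it returns:*

1. *the exact set of split levels;*
2. *a list of $\mathrm{poly}(n,m)$ boxes that contains every $B_\ell$;*
3. *a tree ensemble $\hat F$ with $\max_{x\in\mathcal X}|\hat F(x)-F(x)|\le (nm)^{c\log(nm)}\,\delta$.*

*In particular, exact scores give $\hat F=F$.*

**Corollary 3.4.** *Fix arbitrary trees and $\gamma,\varepsilon,\sigma\in(0,1/2]$. In each case below, FRA runs in polynomial time and succeeds with probability at least $1-\gamma$.*

*(a) Suppose the leaf values are multiples of $2^{-w}$ whose last $C\log(nmbw/\gamma)$ bits are independent and uniform, where $C$ is an absolute constant and the other bits are fixed arbitrarily. Then exact scores give a functionally equivalent model.*

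*(b) Suppose the leaf values are arbitrary numbers in $[-\frac12,\frac12]$ plus independent uniform noise in $[-\sigma,\sigma]$. Then scores correct to $O\big(\log^2(nm)+\log\frac{b}{\sigma\gamma\varepsilon}\big)$ binary places give $\|\hat F-F\|_\infty\le\varepsilon$.*

### 3.2 Forest Reconstruction Attack algorithm

**Algorithm Overview.** FRA has two phases. EXPLORE finds all thresholds and a small set of points that meets every leaf. SIFT then recovers the leaf boxes, one feature at a time. Both phases view $F$ as a matrix whose rows are indexed by the first few features and whose columns are indexed by the others. Each leaf contributes a matrix of rank one.

**Parameters.** Let $\eta=\rho/8$. Let $k_0$ and $R$ be the least positive integers with

$$k_0>1+n+m+mn\log_2\frac{2k_0(n+1)}{\eta},\qquad 2^R>(R+1)^n.$$

Set

$$K=mn^4R^4,\qquad W=(4Km)^{1+\lfloor\log_{3/2}K\rfloor},\qquad h=\frac{\eta}{k_0R^2W^3}.$$

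Then $k_0=O(mn\log(mn/\rho))$, $R=O(n\log n)$ and $W=(nm)^{O(\log(nm))}$. For large $c$, the hypothesis of Theorem 3.3 gives $\delta\le ph/2$.

**Exploration.** The first time EXPLORE needs a point $x$, it queries $x$ and draws $\omega_x$ uniformly from $\{0,ph,2ph,\dots,h-ph\}$. It stores the rounded value

$$\tilde F(x)=h\lfloor(\text{answer}+\omega_x)/h\rfloor.$$

Its state consists of a list $A$ of *anchor* points and a set $\Theta_j\ni0$ of thresholds for each feature $j$. The elements of $\Theta_j$ are the left endpoints of a partition of axis $j$ into *segments*.

The *frame* of $A$ is the union of the lines

$$\{(x_{<i},t,y_{>i}):0\le t<N\},\qquad x,y\in A,\quad 1\le i\le m.$$

The points of these lines with $t\in\Theta_i$ are the *landmarks*. Progress is measured by a smooth substitute for rank:

$$M_i(A)=\big(\tilde F(x_{\le i},y_{>i})\big)_{x,y\in A},\qquad \Phi_i(A)=\det\big(I+\eta^{-2}M_iM_i^{\top}\big),\qquad \Phi=\prod_{i=1}^m\Phi_i .$$

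We write $A+z$ for $A$ with $z$ appended, and $z^{j\to a}$ for $z$ with coordinate $j$ set to $a$.

> **Algorithm 1: EXPLORE**
>
> 1. Let $A$ consist of the origin, and let $\Theta_j=\{0\}$ for all $j$.
> 2. For all landmarks $x$ and features $j$, run the following trials in a fixed order until one succeeds.
>    - *Scan trial*, proposing $z=x$. Call $\mathrm{BISECT}(\alpha,\beta)$ on each segment $[\alpha,\beta]$ of axis $j$. Succeed if a threshold is reported.
>    - *Rank trial*, one for each $a\in\Theta_j$, proposing $z=x^{j\to a}$. Succeed if $\Phi(A+z)\ge4\Phi(A)$.
> 3. After a success, append $z$ to $A$, add any reported thresholds to $\Theta_j$, and restart step 2.
> 4. If all trials fail, return the sets $\Theta_j$ and the set $P$ of landmarks.
>
> $\mathrm{BISECT}(\alpha,\beta)$: Stop if $|\tilde F(z^{j\to\alpha})-\tilde F(z^{j\to\beta})|\le2h$. Otherwise, if $\beta=\alpha+1$, report $\beta$. Otherwise recurse on $(\alpha,\xi)$ and $(\xi,\beta)$, where $\xi=\lfloor(\alpha+\beta)/2\rfloor$.

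**Illustrative Example.** Take four binary features, the anchor $0000$, and a leaf $\ell$ whose box is $\{1111\}$. Ignoring rounding, appending $1111$ gives

$$M_2=\begin{pmatrix}F(0000)&F(0011)\\F(1100)&F(1111)\end{pmatrix}.$$

The value $v_\ell$ occurs only in the last entry. If $F(0000)\ne0$, the rank rises to two for all but one value of $v_\ell$, whatever the other trees do. The rank never exceeds $n$, so such increases are few.

**Proposition 3.5.** *With probability at least $1-p\Lambda^{O(1)}$, EXPLORE stops after $\Lambda^{O(1)}$ queries, finds exactly the split levels, and returns a set $P$ that meets every leaf box.*

**Sifting.** To pass from finitely many noisy scores to the whole input space, we use the following construction.

**Proposition 3.6.** *Given at most $K$ boxes in at most $m$ dimensions, one can compute in time $\mathrm{poly}(K,m,b)$ a set $S$ of points such that every linear combination $g$ of their indicators satisfies $\|g\|_\infty\le W\max_{x\in S}|g(x)|$.*

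We call $S$ a *norming set*. For a box $D$ and a set $I$ of coordinates, $D_I$ denotes the projection of $D$. A *signed measure* $\mu$ is a real vector indexed by points, and $\mu(D)=\sum_{x\in D}\mu_x$.

> **Algorithm 2: SIFT**
>
> Let $L_0$ contain the unique box on no coordinates. For $i=1,\dots,m$:
>
> 1. The *candidates* are the boxes $B\times[\alpha,\beta)$ with $B\in L_{i-1}$ and $\alpha<\beta$ in $\Theta_i\cup\{N\}$.
> 2. For each $0<j<i$, compute norming sets $S$ and $S'$ for the projections of the candidates on $[1,j]$ and on $(j,i]$. For each $z\in P$, query the matrix $\tilde G$ of answers at the points $(y,y',z_{>i})$ with $y\in S$, $y'\in S'$.
> 3. Call a candidate $D$ *refuted at $(z,j)$* if both of these linear programs, in $\mu\in\mathbb R^S$ and $\nu\in\mathbb R^{S'}$, are feasible:
> $$\mu(D_{[1,j]})=1,\qquad\|\mu\|_1\le RW,\qquad\|\mu^\top\tilde G\|_\infty\le RWh;$$
> $$\nu(D_{(j,i]})=1,\qquad\|\nu\|_1\le RW,\qquad\|\tilde G\nu\|_\infty\le RWh.$$
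> 4. Put $D$ in $L_i$ if, for some $z\in P$, there is no $j$ such that $D$ is refuted at $(z,j)$.
>
> Finally, query a norming set for $L_m$. By linear programming, return the combination $\hat F$ of indicators of boxes in $L_m$ that minimizes the maximum error on these answers.

**Proposition 3.7.** *With probability at least $1-p\Lambda^{O(1)}$, every list $L_i$ has at most $mn^2R^4$ members and contains $(B_\ell)_{[1,i]}$ for every leaf $\ell$.*

The idea is that a true leaf can be refuted only when its value lies in one short interval, while a counting argument refutes all but polynomially many other boxes. Proposition 3.6 is proved in Appendix B. All other proofs are in Appendix A.

## 4 Limits of Counterfactual Queries

We now consider the interface used by TRA. A query consists of a point $x$ and a box $\mathcal E$. The answer is $f(x)$, together with a point of $\mathcal E$ with the opposite label or the statement that none exists. The oracle is *globally optimal* if this point is nearest to $x$ in Hamming distance. The next result shows that a few added stumps make such an oracle no more useful than labels.

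**Theorem 4.1.** *Let $G$ be an ensemble on $\{0,1\}^k$ with $\frac12\le|G|\le M$ everywhere, and let $g=\mathbf 1[G>0]$. For $m=4k$, define on $\{0,1\}^m$*

$$F(x)=M\sum_{i=1}^m i\,(2x_i-1)+G(x_2,x_6,\dots,x_{m-2}).$$

*Let $e$ replace each bit $0$ by $1001$ and each bit $1$ by $0110$. Then $f(e(y))=g(y)$ for all $y$. Moreover, $f$ has a globally optimal counterfactual oracle whose every answer can be computed in polynomial time from at most two evaluations of $g$.*

Rescaling $F$ restores the normalization $|v_\ell|\le1$ without changing $f$.

**Corollary 4.2.** *Consider attacks that must work with every globally optimal counterfactual oracle.*

*(a) Recovering $f$ with probability $1/2$ takes $\Omega(2^{m/4})$ queries, even for sums of $O(m)$ stumps perturbed as in Corollary 3.4(b) with $\sigma=1/(2m^3)$.*

*(b) For worst-case leaf values, the same bound holds for ensembles with $O(m)$ nodes, even if exact scores are also available.*

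*(c) A polynomial-time attack that reaches fidelity $1-\varepsilon$ for all ensembles and data distributions, using samples and this oracle, would PAC-learn DNF formulas with membership queries in polynomial time.*

On the models in (a), therefore, scores allow polynomial-time extraction while optimal counterfactuals require exponentially many queries.

## 5 Related Works

The closest attacks are TRA (Khouna et al., 2025) and PathFinding (Tramèr et al., 2016). PathFinding moves between neighboring leaves by line search, as EXPLORE does, but it needs each answer to identify a leaf of a single tree. Aïvodji et al. (2020) and Wang et al. (2022) fit surrogates to counterfactuals, with no equivalence guarantee. More recent work treats linear models (Otto et al., 2026) or uses hardware side channels (Sander et al., 2026). Daniely and Granot (2023) use a general-position assumption, similar in spirit to ours, to extract shallow ReLU networks. We know of no earlier polynomial-time functionally equivalent attack on ensembles of unrestricted size and depth.

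In learning theory, the algorithm of Kushilevitz and Mansour (1993) recovers trees over binary features exactly, at a cost exponential in their depth. SIFT borrows its pattern of extending and pruning prefixes. Beimel et al. (2000) learn functions with low-rank prefix–suffix matrices, which include tree ensembles, from exact values and *equivalence queries*. Replacing those queries by samples gives fidelity on the sampling distribution only. The same low-rank structure underlies tensor cross approximation (Oseledets and Tyrtyshnikov, 2010), which inspired our frame. It also underlies the distributional guarantees of Liu and Moitra (2024) and Golowich et al. (2025) for stealing language models. The new step here is to reach and identify every leaf without counterexamples or data.

Several proof tools are borrowed. We use barycentric spanners (Awerbuch and Kleinberg, 2008), the pigeonhole argument of Siegel's lemma, and averaging over one coefficient as in Wegner (1981). The recursion in Appendix B is inspired by the partial identification of Wigderson and Yehudayoff (2012). Theorem 4.1 adapts the slice functions of Berkowitz (1982). Mansouri et al. (2025) observed that one extra coordinate can make nearest contrastive examples useless when the learner cannot restrict them to a box.

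## 6 Conclusions and Discussion

Ensembling gives no superpolynomial protection to a model that reveals accurate scores and has slightly random leaf values. Adding independent noise to the leaves after fixing the splits in fact creates the condition that FRA needs. In contrast, labels and optimal counterfactuals can leave even a sum of stumps exponentially hard to copy.

These results are asymptotic. The polynomial in Theorem 3.3 has high degree, and we make no claim of practical efficiency. Definition 3.2 is a modeling assumption, and it excludes forests whose leaves cast unperturbed $0/1$ votes. We also assume that the API accepts every point of $\mathcal X$. It remains open to determine the optimal query exponent, and whether $O(\log(nm))$ digits can replace $O(\log^2(nm))$.

## A Proofs

### A.1 Proof of Proposition 3.5

We first study the *ideal run*, in which the oracle is exact but EXPLORE still rounds. Fix the offsets $\omega_x$ for all $x\in\mathcal X$. Then $\tilde F(x)$ is a function of $x$ and $F(x)$, and $|\tilde F-F|\le h$. Step 5 restores the oracle's errors.

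**Step 1: termination.** By the Cauchy–Binet formula,

$$\det(I+\eta^{-2}MM^\top)=\sum_{|U|=|V|}\eta^{-2|U|}\det(M_{U,V})^2, \tag{1}$$

where $U$ and $V$ range over sets of rows and columns. Hence $\Phi_i\ge1$, and appending an anchor never decreases $\Phi_i$.

BISECT continues on $(\alpha,\beta)$ only if the two exact scores differ, and so only if $(\alpha,\beta]$ contains a true threshold. A scan therefore makes $O(nb)$ queries and reports only new, true split levels. At most $n$ scans succeed.

Suppose that $|A|$ reaches $k_0$. At least $k_0-1-n$ rank trials have succeeded, so $\Phi(A)\ge4^{k_0-1-n}$.

On the other hand, $M_i(A)$ is within Frobenius distance $k_0h\le\eta$ of a matrix of rank at most $n$. Its singular values are at most $k_0(n+1)$, and those beyond the first $n$ have squares summing to at most $\eta^2$. Thus

$$\Phi_i(A)\le4\big(2k_0(n+1)/\eta\big)^{2n}.$$

Multiplying over $i$ and taking logarithms to base $4$ contradicts the definition of $k_0$. So $|A|<k_0$ throughout.

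Each state has at most $k_0^2(m+n)$ landmarks, with at most $2(m+n)$ trials for each. The total number of trials is therefore less than

$$Q=2k_0^3(m+n)^2.$$

**Step 2: decoupling a node from the search.** The queries depend on the leaf values, so Definition 3.2 cannot be applied to them directly.

Fix a node $u$. Its *shadow run* is the ideal run with one change: any trial that is about to read $\tilde F$ at a point of $B_u$ is stopped and declared unsuccessful. The shadow run is determined by the leaf values outside the subtree of $u$, which we call the *outside values*. Step 1 applies to it as well.

*Until the frame of the ideal run meets $B_u$, the two runs perform the same trials in the same states.* Indeed, a trial that reads no point of $B_u$ has the same result in both. Now consider a trial that reads such a point. If it fails in the ideal run, both states are unchanged. If it succeeds, then every point it read lies in the frame of $A+z$, so the ideal frame now meets $B_u$.

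Consider the initial anchor list, together with the lists $A+z$ proposed by the trials of the shadow run. For each of these lists whose frame meets $B_u$, take the first line of the frame that does so, in a fixed order, and take the lowest point of $B_u$ on that line. Let $Z_u$ be the set of these points. Then:

- **(Z1)** $Z_u\subseteq B_u$, $|Z_u|\le Q$, and $Z_u$ is determined by the outside values.
- **(Z2)** If the final ideal frame meets $B_u$, and the thresholds of all proper ancestors of $u$ have been found, then $Z_u\cap P\neq\emptyset$.

To see (Z2), note that the first ideal anchor list whose frame meets $B_u$ is among the lists considered. The chosen line remains in the frame. On that line, the varying coordinate of the chosen point is $0$ or the threshold of an ancestor of $u$. So the point is a landmark at the end.

**Step 3: two unlikely events.** For an internal node $u$ with split level $(j,\theta)$, let $E_1(u)$ be the following event. For some $z\in Z_u$, there are points $y,y'\in B_u$ on the line through $z$ in direction $j$ with

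$$y_j<\theta\le y'_j\qquad\text{and}\qquad|F(y)-F(y')|\le4h.$$

Condition on the outside values, which fixes $Z_u$. The true thresholds cut each line into at most $n$ pieces, so at most $Qn^2$ pairs $(y,y')$ matter. For each pair, the leaf $\ell$ below $u$ that contains $y$ does not contain $y'$. Hence $v_\ell$ has coefficient $1$ in $F(y)-F(y')$. Since $8h\le\rho$, we obtain $\Pr[E_1(u)]\le Qn^2p$.

Next, for any node $u$, consider the first rank trial of its shadow run that proposes a point $z\in B_u$ while the frame of $A$ misses $B_u$. Let $E_2(u)$ be the event that this trial exists and that $\Phi(A+z)<4\Phi(A)$. We claim that $\Pr[E_2(u)]\le p$.

Condition on the outside values, which fixes $A$ and $z$. No anchor lies in $B_u$, so there is a least $i\ge1$ such that no $x\in A$ has $x_{\le i}\in(B_u)_{[1,i]}$. By minimality, some $x\in A$ has $x_{<i}\in(B_u)_{[1,i)}$. It follows that no $y\in A$ has $y_{>i}\in(B_u)_{(i,m]}$, since otherwise the line $(x_{<i},\cdot\,,y_{>i})$ would meet $B_u$.

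Consequently, the corner entry $t=\tilde F(z)$ is the only entry of $M_i(A+z)$ evaluated inside $B_u$. By (1), $\Phi_i(A+z)$ is a nonnegative quadratic in $t$ with leading coefficient $\eta^{-2}\Phi_i(A)$. Therefore

$$\Phi_i(A+z)\ge\eta^{-2}\,\Phi_i(A)\,(t-t_0)^2,$$

where $t_0$ is determined by the outside values.

The other factors of $\Phi$ do not decrease, so $E_2(u)$ forces $|t-t_0|<2\eta$. Let $\ell$ be the leaf below $u$ that contains $z$. Given all other leaf values, this confines $v_\ell$ to an interval of length $4\eta+2h\le\rho$. The claim follows.

**Step 4: every node is reached.** Suppose that none of these events occurs. We show by induction on depth that the hypotheses of (Z2) hold for every node. This is clear for roots.

Let $u$ be an internal node that satisfies them, with split level $(j,\theta)$, and choose $z\in Z_u\cap P$.

Suppose that $\theta\notin\Theta_j$ at the end. Then $\theta-1$ and $\theta$ lie in one segment. This segment lies within the $j$-th side of $B_u$, because the ancestors' thresholds are known. Since $E_1(u)$ does not occur, the scan of $z$ in direction $j$ continues on every subinterval with $\alpha<\theta\le\beta$. It therefore reports $\theta$, which contradicts termination. So $\theta\in\Theta_j$.

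Now let $u'$ be a child of $u$, and let $a\in\Theta_j$ be the left endpoint of its $j$-th side. The last round of trials contains a rank trial proposing $z^{j\to a}\in B_{u'}$. Suppose that the final frame misses $B_{u'}$. Then the whole ideal run equals the shadow run of $u'$, so the trial defining $E_2(u')$ exists. Since $E_2(u')$ does not occur, that trial succeeds in the ideal run and puts an anchor in $B_{u'}$. This is a contradiction, and the induction is complete.

Thus, except with probability at most $(Qn^3+n)p$, all split levels are found and

$$Z_\ell\cap P\ne\emptyset\quad\text{for every leaf }\ell. \tag{2}$$

**Step 5: oracle errors.** Let the offsets be random again. When the ideal run first queries $x$, the offset $\omega_x$ is fresh. An error of size at most $\delta$ can change the rounded value only if $\omega_x$ lies, modulo $h$, in a certain half-open interval of length $2\delta\le ph$. This has probability at most $p$.

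The ideal run makes $O(Q(mk_0^2+nb))$ queries. Hence, except with probability $p\Lambda^{O(1)}$, the actual run equals the ideal run, whatever errors the oracle chooses. ∎

### A.2 Counting boxes

**Lemma A.1.** *If the indicators of a set of boxes span a space of dimension $r$, then there are at most $r^2$ boxes in the set.*

*Proof.* We use induction on the number of coordinates. With no coordinates there is only one box.

Group the boxes by their first side $J=[\alpha,\beta)$. Let $r_J$ be the dimension spanned by the group's projections on the remaining coordinates. By induction, there are at most $\sum_Jr_J^2$ boxes.

Regard $J$ as an edge $\{\alpha,\beta\}$ of weight $r_J$, and take a maximum-weight spanning forest $\mathcal T$ of the resulting graph. The indicators of the intervals in $\mathcal T$ are linearly independent, because their discrete derivatives are the signed incidence vectors of a forest. Hence $r\ge\sum_{e\in\mathcal T}r_e$.

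The endpoints of each $J$ are joined by a path in $\mathcal T$ whose edges all have weight at least $r_J$. Let $e$ and $e'$ be the first and last edges of this path, possibly equal. Then $r_J^2\le r_er_{e'}$, and the pair $(e,e')$ determines the path, and hence $J$. So

$$\sum_Jr_J^2\le\Big(\sum_{e\in\mathcal T}r_e\Big)^2\le r^2.\qquad∎$$

Fix a set $I$ of coordinates. Call a box $D$ on $I$ *separable* if some signed measure $\mu$ satisfies

$$\mu(D)=1,\qquad\|\mu\|_1\le R,\qquad\mu\big((B_\ell)_I\big)=0\ \text{ for every leaf }\ell.$$

For $I=\emptyset$, the unique box is not separable.

**Lemma A.2.** *Fewer than $R^2$ boxes on $I$ are inseparable.*

*Proof.* By Lemma A.1, it suffices to show that the inseparable boxes span a space of dimension less than $R$. Otherwise, choose $R$ of them and $R$ points whose incidence matrix is nonsingular.

For each subset of these points, record how many of its members lie in each $(B_\ell)_I$. There are $2^R$ subsets and at most $(R+1)^n<2^R$ records, so two subsets have the same record. Their difference is a nonzero measure $\mu$ with entries in $\{0,\pm1\}$ and norm at most $R$. It vanishes on every $(B_\ell)_I$.

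By nonsingularity, $\mu(D)$ is a nonzero integer for one of the chosen boxes $D$. Then $\mu/\mu(D)$ shows that $D$ is separable, a contradiction. ∎

### A.3 Proof of Proposition 3.7

**A short interval of bad values.** Fix the offsets, a leaf $\ell$, and all leaf values other than $v_\ell$. By (Z1), this fixes $Z_\ell$. Take $z\in Z_\ell$ and $0<j<i\le m$, and write $D'=(B_\ell)_{[1,j]}$ and $D''=(B_\ell)_{(j,i]}$.

Let $G^t$ be the full matrix $\big(F(y,y',z_{>i})\big)_{y,y'}$ when $v_\ell=t$, with rows indexed by coordinates $[1,j]$ and columns by coordinates $(j,i]$. Since $z\in B_\ell$,

$$G^t=G^0+t\,\mathbf 1_{D'}\mathbf 1_{D''}^\top .$$

Call $t$ *bad* if there are signed measures $\mu,\nu$ with

$$\mu(D')=\nu(D'')=1,\qquad\|\mu\|_1,\|\nu\|_1\le RW,\qquad\|\mu^\top G^t\|_\infty,\ \|G^t\nu\|_\infty\le2RW^2h.$$

Suppose that $t$ and $t'$ are both bad. Take $\mu$ from $t$ and $\nu$ from $t'$. Then

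$$|t-t'|=|\mu^\top G^t\nu-\mu^\top G^{t'}\nu|\le4R^2W^3h\le\rho.$$

So $v_\ell$ is bad with probability at most $p$. Except with probability at most $nQm^2p$, no choice of $(\ell,z,i,j)$ makes $v_\ell$ bad. This event does not refer to the lists or norming sets that SIFT chooses.

Assume that no leaf value is bad and that the conclusions of Section A.1 hold, including (2). We use induction on $i$. By the statement for $L_{i-1}$, the candidates at stage $i$ include every $(B_\ell)_{[1,i]}$. Each feature offers at most $n^2$ intervals, so there are at most $K$ candidates.

**True leaves survive.** Choose $z\in Z_\ell\cap P$, and suppose that $\mu$ and $\nu$ refute $(B_\ell)_{[1,i]}$ at $(z,j)$. Write $G=G^{v_\ell}$.

The answers have error at most $h$, so $|\mu^\top G|\le2RWh$ on $S'$. The function $\mu^\top G$ is a combination of indicators of leaf projections on $(j,i]$, and all of these are projections of candidates. Since $S'$ is norming, $\|\mu^\top G\|_\infty\le2RW^2h$. The same argument bounds $G\nu$. Thus $v_\ell$ is bad, a contradiction.

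**Few boxes survive.** We first observe that any signed measure $\mu_0$ can be replaced by a measure on a norming set $S$ that has norm at most $W\|\mu_0\|_1$ and takes the same values on the given boxes. Indeed, on the span of their indicators, $g|_S\mapsto\langle\mu_0,g\rangle$ is a well-defined functional of norm at most $W\|\mu_0\|_1$. The Hahn–Banach theorem extends it to $\ell_\infty(S)$.

Suppose that a candidate $D$ has both $D_{[1,j]}$ and $D_{(j,i]}$ separable, for some $0<j<i$. Move the two separating measures to $S$ and $S'$. They have norm at most $RW$, take the value $1$ on the respective projections of $D$, and vanish on every leaf projection. They therefore annihilate the exact score matrix for every $z$. So they refute $D$ at $(z,j)$ for every $z\in P$, and $D\notin L_i$.

Now let $D\in L_i$, and let $j\in[1,i]$ be least such that $D_{(j,i]}$ is inseparable. Such an index exists because $j=i$ qualifies. Then $D_{[1,j)}$ is inseparable too. This is trivial for $j=1$, and otherwise follows from the previous paragraph applied to $j-1$.

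Thus $D$ is determined by $j$, one interval, and two inseparable boxes. Lemma A.2 gives $|L_i|\le m\,n^2R^4$. ∎

### A.4 Proofs of Theorem 3.3 and Corollary 3.4

Stop FRA if it exceeds the anchor, query or list bounds established above. All its steps then take polynomial time. Items 1 and 2 follow from Propositions 3.5 and 3.7.

For item 3, $F$ itself is feasible in the final linear program, with error at most $\delta$. So $|\hat F-F|\le2\delta$ on the norming set, and $\|\hat F-F\|_\infty\le2W\delta$. Each weighted box is a tree with at most $2m$ splits, so $\hat F$ is a tree ensemble. This proves the theorem.

For Corollary 3.4(a), $t$ random low-order bits make the values $(2^{-w-1},2^{-t})$-spread. Apply the theorem with $\delta=0$.

For (b), the values are $(\rho,p)$-spread with $p=\Theta(\rho/\sigma)$. Taking $\rho=(\sigma\gamma/(nmb))^{\Theta(1)}$ makes $p\Lambda^c\le\gamma$. It then suffices that $\delta\le\min(\varepsilon,p\rho^2)\,(nm)^{-c\log(nm)}$. ∎

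### A.5 Proofs of Theorem 4.1 and Corollary 4.2

Let $s(x)=\sum_ii(2x_i-1)$, which is an even integer because $m=4k$. If $s(x)\ne0$, then $F(x)$ has the sign of $s(x)$. If $s(x)=0$, one evaluation of $g$ gives $f(x)$. In both cases $|F(x)|\ge\frac12$. Each block of $e(y)$ contributes zero to $s$, so $f(e(y))=g(y)$.

Given a query $(x,\mathcal E)$, first compute $f(x)$. Suppose that $f(x)=0$; the other case is symmetric. Let $z^0$ be the point of $\mathcal E$ nearest to $x$. On $\mathcal E$, distance from $x$ and distance from $z^0$ differ by a constant.

Consider the coordinates that are free in $\mathcal E$ and zero in $z^0$. Obtain $z^d$ by setting to one the $d$ of them with the largest indices, or all of them if there are fewer than $d$. Then $z^d$ is the unique maximizer of $s$ among the points of $\mathcal E$ within distance $d$ of $z^0$.

If such a point $y$ has label $1$, then $s(y)\ge0$. Hence either $y=z^d$ or $s(z^d)>0$, and in both cases $f(z^d)=1$. So the first point of the chain $z^0,z^1,\dots$ with label $1$ is a nearest counterfactual, and none exists if the chain has no such point. Finally, $s$ increases strictly along the distinct points of the chain, so at most one of them requires an evaluation of $g$. This proves the theorem.

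For parts (a) and (b) of the corollary, let $z$ be uniform in $\{0,1\}^k$. An algorithm that makes $2q$ evaluations of $\mathbf 1_{\{z\}}$ identifies $z$ with probability at most $(2q+1)2^{-k}$. When $g=\mathbf 1_{\{z\}}$, recovering $f$ identifies $z$, so $q=\Omega(2^{m/4})$ queries are needed.

*(a)* Take $G(y)=\frac12-\|y-z\|_1$ and $M=k$. Then $g=\mathbf 1_{\{z\}}$, and $F$ is a sum of $5k$ stumps. After division by $8k^2$, the leaf values lie in $[-\frac12,\frac12]$ and all scores have magnitude at least $1/(16k^2)$. The perturbation changes a score by at most $5k\sigma=5/(128k^2)$, so it changes no label.

*(b)* Take $G=\mathbf 1_{\{z\}}-\frac12$, a tree with $2k+1$ nodes, and $M=\frac12$. An exact score of $F$ now also costs one evaluation of $g$.

*(c)* For a DNF formula with at most $M$ terms, let $G$ be the number of satisfied terms minus $\frac12$. Map the examples through $e$, simulate the oracle by membership queries, and compose the extracted classifier with $e$. ∎

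## B Details of the Norming Set Construction (Used by SIFT)

We prove Proposition 3.6 for boxes $D^1,\dots,D^K$ in dimension $d\le m$, repeating a box if fewer than $K$ are given. Their endpoints cut each axis into at most $2K+1$ intervals. Keep one representative value from each interval. This does not change $\|g\|_\infty$.

Let $\mathbf e_a$ be the unit mass at $a$. A *probe* of length $j$ is a product $\lambda=\lambda_1\otimes\dots\otimes\lambda_j$ whose factors have the form $\mathbf e_a$ or $\mathbf e_a-\mathbf e_y$. Its *profile* is the vector

$$\big(\lambda(D^k_{[1,j]})\big)_{k\le K}\in\{0,\pm1\}^K.$$

A box is *live* for $\lambda$ if its entry is nonzero.

Put $K_t=(2/3)^tK$. We build sets $\Sigma_t$ of probes, each having at most $t$ difference factors and at most $K_t$ live boxes. The set $\Sigma_0$ contains only the empty product, and $S$ is initially empty.

**Extending probes.** Process each $\lambda\in\Sigma_t$ as follows. Call a value of the next coordinate *popular* if more than $\frac23K_t$ live boxes contain it in that coordinate. While $\lambda$ has length less than $d$:

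1. Emit $\lambda\otimes\mathbf e_a$ for every unpopular value $a$.
2. If no value is popular, stop processing $\lambda$.
3. Otherwise fix a popular $y$, emit $\lambda\otimes(\mathbf e_a-\mathbf e_y)$ for every popular $a\ne y$, and replace $\lambda$ by $\lambda\otimes\mathbf e_y$.

If $\lambda$ has or reaches length $d$, add its support to $S$. This support has at most $2^t$ points.

Every emitted probe has at most $K_{t+1}$ live boxes. In step 1 this holds by definition. In step 3, a box stays live only if it misses $a$ or $y$, and fewer than $K_t/3$ live boxes miss any given popular value.

**Pruning probes.** For each length, choose a basis for the emitted profiles of that length, from among those profiles. While some emitted profile has a coefficient larger than $2$ in absolute value, swap it into the basis, as in Awerbuch and Kleinberg (2008). Each swap more than quadruples the Gram determinant, which is a positive integer at most $K^K$. So there are $O(K\log K)$ swaps. The probes in the resulting bases form $\Sigma_{t+1}$.

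Let $t^*=\lfloor\log_{3/2}K\rfloor$. Since $K_{t^*+1}<1$, the set $\Sigma_{t^*+1}$ is empty. Each $\Sigma_t$ has at most $mK$ members and $2^{t^*}\le K^2$, so the construction takes polynomial time.

**The norming bound.** Let $g$ be a combination of the indicators. Let $\alpha_t$ be the maximum of $|\langle\lambda\otimes\mathbf e_z,g\rangle|$ over $\lambda\in\Sigma_t$ and assignments $z$ to the remaining coordinates. Then $\alpha_0=\|g\|_\infty$ and $\alpha_{t^*+1}=0$.

Follow the processing of $\lambda$, and write $\mathbf e_a=(\mathbf e_a-\mathbf e_y)+\mathbf e_y$ whenever the next value $a$ of $z$ is popular. Stop at the first unpopular value. This expresses $\lambda\otimes\mathbf e_z$ as a sum of at most $m$ emitted probes, each completed by a unit mass, and at most one probe supported on $S$.

For a fixed length and completion, the pairing with $g$ is linear in the profile. Each emitted profile is a combination of at most $K$ profiles from $\Sigma_{t+1}$ of the same length, with coefficients in $[-2,2]$. Therefore

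$$\alpha_t\le2^t\max_S|g|+2Km\,\alpha_{t+1}.$$

Iterating gives

$$\|g\|_\infty\le\sum_{t=0}^{t^*}(4Km)^t\max_S|g|\le W\max_S|g|.\qquad∎$$
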